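# Smooth Blackbox Global Optimization on a Box or Ball Takes Polynomially Many Evaluations Exactly in Quasianalytic Classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine when smoothness removes the curse of dimensionality from non-convex blackbox optimization. The objective is defined on a symmetric convex body in $\mathbb R^d$. Its $j$-th directional derivatives, measured in the norm of that body, are bounded by numbers $M_j$ independent of $d$. We fix the accuracy, let $d$ grow, and count function evaluations only. Polynomially many exact evaluations suffice at every accuracy if and only if $(M_j)$ is quasianalytic or the domains can be approximated by polytopes with polynomially many vertices. On boxes and balls the second alternative fails, and the exponent of $d$ is governed by the errors $e_k$ of a one-dimensional extrapolation problem. Any accuracy $\varepsilon>2e_k$ is reached in one parallel round of $O(d^k)$ evaluations along lines. For $k\ge3$, any accuracy $\varepsilon<e_{k-1}$ requires $\Omega(d^k)$ queries, even for adaptive randomized methods that may ask for arbitrary linear functionals of the objective. When function values carry Gaussian noise of fixed variance, both bounds become $d^{k+1}$.

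## 1. Introduction

Blackbox optimization looks for a minimizer of a function $F$ of $d$ variables using only its values. When $F$ has many local minima, the main question is how the number of evaluations grows with $d$.

Zhang et al. (2020) approached this question through directional Gaussian smoothing (DGS). Their evolution strategy, DGS-ES, samples $F$ on $d$ orthogonal lines and applies Gauss–Hermite quadrature on each. On the Rastrigin and Levy benchmarks, they observed convergence rates that did not deteriorate with the dimension. Their convergence theorem, however, assumes strong convexity.

The method rests on two expectations. The objective should be so smooth along a line that a few nodes describe it well, and a moderate number of lines should reveal its global structure. We ask how much smoothness makes this true without any convexity, and how many lines are then needed.

The answer depends on a one-dimensional problem. Let $e_k$ be the smallest worst-case error in predicting $\varphi(1)$ from $\varphi(0),\varphi'(0),\dots,\varphi^{(k)}(0)$, given that $|\varphi^{(j)}|\le M_j$ on $[-1,1]$ for all $j$. Derivatives of order at most $k$ along $O(d^k)$ lines through the center determine those along every line through the center. They therefore determine $F$ everywhere to within $e_k$. Our main technical result shows that, on a box or ball, this procedure is essentially optimal.

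Our contributions are the following. In each, the bounds $M_j$ are independent of $d$ and the accuracy $\varepsilon$ is fixed.

- **The exponent of the dimension (Theorem 1).** On boxes and balls, for $k\ge3$ and $2e_k<\varepsilon<e_{k-1}$, global optimization takes $\Theta(d^k)$ exact evaluations, or $\Theta(d^{k+1})$ evaluations with fixed Gaussian noise. The upper bounds need one round. The $\Omega(d^k)$ bound allows adaptivity, randomization and arbitrary exact linear measurements.
- **A classification for all symmetric convex domains (Theorem 2).** Polynomially many exact evaluations suffice at every accuracy precisely when the class is quasianalytic or the domains have polynomially many approximate vertices. On boxes and balls, every non-quasianalytic class needs exponentially many evaluations at small accuracy.
- **A lower bound for spiked tensors (Lemma 5).** Locating a rank-one signal in a Gaussian tensor of order $k\ge3$ takes $\Omega(d^k)$ adaptive linear measurements, when the signal is any fixed multiple of the injective norm of the noise.

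### 1.1. Related works

Global optimization under finitely many derivative bounds is classically exponential in the dimension (Nemirovski & Yudin, 1983; Novak, 1988). Tran et al. (2023) analyze DGS for convex functions with oscillating perturbations. For Lipschitz convex objectives, nearly tight exact-value lower bounds were obtained by Kerger (2026) and H. Zhang et al. (2026).

The closest works concern tractability under infinite smoothness. Bounding all partial derivatives by one does not make uniform approximation on the cube tractable (Novak & Woźniakowski, 2009). Stronger bounds give positive results through Taylor polynomials (Vybíral, 2014). For integration, Hinrichs et al. (2014, Theorem 6.1) prove the curse under bounds of order $(j!)^{1+\eta}$, with a more generous scaling in $d$ than ours. They also prove tractability under bounds that make the Taylor series converge on the domain.

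For ridge functions, Mayer et al. (2015) obtain lower bounds from bumps supported on caps and upper bounds from Taylor expansion. Zaitseva et al. (2022) use analytic extrapolation of the profile. We use these devices too, together with Smolyak's lemma on linear algorithms (Bakhvalov, 1971) and Maurey's empirical method (Pisier, 1981). To our knowledge, the classification and the matching exponents are new.

Our hard objectives are spiked tensors (Montanari & Richard, 2014), for which conditioned second moments were developed by Perry et al. (2020). For spiked matrices, Simchowitz et al. (2018) handle adaptive queries with truncated likelihood ratios, and Kacham & Woodruff (2023) bound the number of rounds of linear measurements. With noisy values, a pure ridge function of degree $k$ can be optimized with about $d^k$ evaluations (Huang et al., 2021; Rajaraman et al., 2024). Theorem 1 shows that the full smoothness class costs another factor of $d$.

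## 2. Background

Let $K\subset\mathbb R^d$ be a convex body symmetric about the origin. We consider

$$\min_{x\in K}F(x).\tag{1}$$

For a sequence $M=(M_j)_{j\ge0}$ of positive numbers, define

$$\mathcal F(K,M)=\big\{F\in C^\infty(K):\ |D^jF(x)[h,\dots,h]|\le M_j\ \text{ for all }x,h\in K,\ j\ge0\big\}.\tag{2}$$

This definition is invariant under invertible linear changes of variables. Write $\mathcal F_1=\mathcal F([-1,1],M)$. For $F\in\mathcal F(K,M)$ and $x\in K$, the cross section $t\mapsto F(tx)$ belongs to $\mathcal F_1$.

We call $K$ *standard* if, after a linear change of variables,

$$d^{-1/2}[-1,1]^d\subset K\subset\{x:\|x\|\le1\},\tag{3}$$

where $\|\cdot\|$ is the Euclidean norm. Boxes, Euclidean balls and all $\ell_p$ balls with $p\ge2$ are standard.

**Complexity.** Algorithms are measurable and may be adaptive and randomized. An algorithm *succeeds* if, for every $F\in\mathcal F(K,M)$, it returns $\hat x\in K$ with $F(\hat x)\le\min_KF+\varepsilon$ with probability at least $1/2$.

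Let $N_s(\varepsilon,K)$ be the least number of queries of a successful algorithm when a query $x\in K$ returns $F(x)$ plus independent $\mathcal N(0,s^2)$ noise. Thus $N_0$ counts exact evaluations. Let $N_{\rm lin}(\varepsilon,K)$ be the corresponding number when each query returns the exact value of an arbitrary linear functional of $F$. Clearly $N_{\rm lin}\le N_0$.

**Extrapolation errors.** Set

$$e_k=\sup\big\{|\varphi(1)|:\ \varphi\in\mathcal F_1,\ \varphi(0)=\varphi'(0)=\dots=\varphi^{(k)}(0)=0\big\}.\tag{4}$$

The sequence $(e_k)$ is nonincreasing and depends only on $M$.

**Quasianalyticity.** The sequence $M$ is *quasianalytic* if

$$\sum_{j\ge1}\Big(\inf_{i\ge j}M_i^{1/i}\Big)^{-1}=\infty,$$

with $1/0=\infty$. We use the Denjoy–Carleman theorem in the following form (Hörmander, 1990, Theorems 1.3.5 and 1.3.8).

- **(DC1)** If $M$ is quasianalytic and $\varphi\in\mathcal F_1$ vanishes at a point together with all its derivatives, then $\varphi=0$.
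- **(DC2)** Otherwise, for every $\delta>0$ there is a nonzero smooth $\varphi\ge0$ on $\mathbb R$, supported in an interval of length $\delta$, with $|\varphi^{(j)}|\le M_j$ for all $j$.

For the normalization in (DC2), let $M^*$ be the largest log-convex minorant of $M$. Apply Hörmander's Theorem 1.3.5 with $a_0=\delta'$ and $a_j=\min\{\delta',2M^*_{j-1}/M^*_j\}$ for small $\delta'$, and multiply the result by a small constant.

**Approximate vertices.** For $0<\delta<1$, let $v(K,\delta)$ be the least size of a set $S\subset K$ with $(1-\delta)K\subset\operatorname{conv}S$.

## 3. Directional smoothing of higher order

In §3.1 we construct a polynomial surrogate whose error is independent of $d$. In §3.2 we compute it from exact or noisy values. The lower bounds and the main theorems follow in §3.3.

### 3.1. The extrapolation operator

Write $P_j(x)=D^jF(0)[x,\dots,x]$, a homogeneous polynomial of degree $j$. The Taylor series $\sum_j P_j/j!$ need not converge on $K$, so we use different weights.

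**Lemma 1.** *There are numbers $b_0,\dots,b_k$, depending only on $k$ and $M$, such that for every $K$ and every $F\in\mathcal F(K,M)$,*

$$\sup_{x\in K}\Big|F(x)-\sum_{j=0}^kb_jP_j(x)\Big|\le e_k.\tag{5}$$

*If $M$ is quasianalytic, then $e_k\to0$.*

**Proof.** Consider the normed space with unit ball $\mathcal F_1$. On the common kernel of the functionals $\varphi\mapsto\varphi^{(j)}(0)$, $j\le k$, the functional $\varphi\mapsto\varphi(1)$ has norm $e_k$. By Hahn–Banach, this restriction extends to a functional $\lambda$ of norm $e_k$ on the whole space.

Since $\varphi(1)-\lambda(\varphi)$ vanishes on the common kernel, it equals $\sum_{j\le k}b_j\varphi^{(j)}(0)$ for some numbers $b_j$. Taking $\varphi(t)=F(tx)$ gives (5).

Suppose $e_k>c>0$ for all $k$, and choose $\varphi_k$ as in (4) with $|\varphi_k(1)|\ge c$. By Arzelà–Ascoli, a subsequence converges with all derivatives to some $\varphi\in\mathcal F_1$. This limit vanishes to infinite order at $0$, yet $|\varphi(1)|\ge c$. By (DC1), $M$ is not quasianalytic. ∎

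### 3.2. The algorithm

Fix $k\ge1$ and a basis $z_1,\dots,z_d\in K$. We use the directions

$$\xi_\alpha=\frac1k\sum_{i=1}^d\alpha_iz_i\in K,\qquad\alpha\in\mathbb N_0^d,\quad|\alpha|=k.$$

There are at most $d^k$ of them. Let $t_m,c_m$, $0\le m\le k$, be the nodes and weights of the Gauss–Hermite rule for $\mathcal N(0,1)$. Let $\mathrm{He}_j$ be the monic Hermite polynomials for this measure. Define

$$\mathcal D_j(\xi)=\sigma^{-j}\sum_{m=0}^kc_m\,\mathrm{He}_j(t_m)\,F(\sigma t_m\xi).\tag{6}$$

This is the quadrature approximation to the $j$-th derivative of the Gaussian-smoothed cross section along $\xi$. For $k=1$ and an orthogonal basis, the sample points form the two-node DGS stencil.

**Algorithm 1: Directional smoothing of order $k$**

1. **Input:** the order $k$ and a radius $\sigma>0$ with $\sigma\max_m|t_m|\le1$.
2. Evaluate $F(\sigma t_m\xi_\alpha)$ for all $m$ and $\alpha$ in parallel.
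3. For each $j\le k$, fit a homogeneous polynomial $\hat P_j$ of degree $j$ to the values $\mathcal D_j(\xi_\alpha)$ by least squares.
4. **Output:** a minimizer of $\sum_{j\le k}b_j\hat P_j$ over $K$.

**Lemma 2.** *Let $k\ge1$ and $\varepsilon>2e_k$. For every $K$, Algorithm 1 succeeds when $\sigma$ is small enough. Hence $N_0(\varepsilon,K)\le(k+1)d^k$.*

**Proof.** The quadrature is exact up to degree $2k+1$. Thus $\sum_mc_m\mathrm{He}_j(t_m)t_m^i$ equals $0$ for $i<j\le k$, and $j!$ for $i=j\le k$. Taylor's formula gives $\mathcal D_j(\xi_\alpha)=P_j(\xi_\alpha)+O(\sigma)$, uniformly over the class.

The points $\xi_\alpha$ form the Lagrange interpolation lattice of order $k$ in the simplex with vertices $z_i$. A polynomial of degree at most $k$ that vanishes on them vanishes on the affine hull of this simplex. If it is homogeneous, it vanishes everywhere.

Each least-squares problem therefore has full column rank, and $\sup_K|\hat P_j-P_j|=O(\sigma)$ with a constant independent of $F$. By (5), the output has error at most $2e_k+O(\sigma)$. ∎

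Here $\sigma$ may depend on $d$. For noisy values we use a fixed radius and random sample points.

**Lemma 3.** *Let $k\ge1$ and $\varepsilon>2e_k$. There is $C=C(M,k,\varepsilon)$ such that, for every standard $K$, one round of $C(1+s^2)d^{k+1}$ noisy evaluations suffices.*

**Proof.** Work in the coordinates of (3). Let $V_1,\dots,V_d$ be independent with density $\varrho(t)\propto(1-t^2)^{2k+2}$ on $[-1,1]$. For $0<\sigma<1$, put $X=\sigma V/\sqrt d\in\sigma K$. Integration by parts gives, for $j\le k$,

$$\mathbb E\,D^jF(X)[x,\dots,x]=\mathbb E\,F(X)H_j(x),$$

where

$$H_j(x)=\Big(-\frac{\sqrt d}\sigma\Big)^j\sum_{|\alpha|=j}\frac{j!}{\alpha!}\,x^\alpha\prod_{i=1}^d\frac{\varrho^{(\alpha_i)}(V_i)}{\varrho(V_i)}.$$

Each factor with $\alpha_i\ge1$ has mean zero and finite variance. Terms whose multi-indices have different supports are therefore orthogonal, and at most $2^j$ multi-indices share a support. Since $\sum_{|\alpha|=j}x^{2\alpha}\le\|x\|^{2j}\le1$, we get $\mathbb EH_j(x)^2\le C_k(d/\sigma^2)^j$ for $x\in K$.

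By polarization, $D^{j+1}F$ is bounded by $e^{j+1}M_{j+1}$ on arbitrary arguments from $K$. Hence $|\mathbb EF(X)H_j(x)-P_j(x)|\le\sigma e^{j+1}M_{j+1}$. Let $W(x)$ be the noisy value at $X$ multiplied by $\sum_jb_jH_j(x)$. Then

$$|\mathbb EW(x)-F(x)|\le e_k+C_1\sigma,\qquad\operatorname{Var}W(x)\le C_2(1+s^2)d^k,$$

where $C_1$ depends on $M,k$, and $C_2$ also depends on $\sigma$.

For $0<\tau<1$, take a $\tau$-net of $K$ in the norm of $K$, of size at most $(3/\tau)^d$. By Chebyshev's inequality, the mean of $\lceil4C_2(1+s^2)d^k/\tau^2\rceil$ copies of $W(x)$ is within $\tau$ of $\mathbb EW(x)$ with probability at least $3/4$. The median of $m$ such means fails with probability at most $e^{-m/8}$.

The same evaluations serve every $x$. With $m=O(d\log(3/\tau))$, all medians on the net are accurate with probability at least $1/2$. The net point with the smallest median then has error at most $2(e_k+C_1\sigma+\tau)+\tau M_1$. This is at most $\varepsilon$ for small $\sigma,\tau$ independent of $d$. ∎

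### 3.3. Theoretical results

The lower bound reduces to the following observation model. Let $u$ have the uniform law $\mu$ on $\{\pm d^{-1/2}\}^d$. Let $\Phi$ map this set into a finite-dimensional Euclidean space, and assume

$$|\langle\Phi(u),\Phi(v)\rangle|\le\Lambda d\,|\langle u,v\rangle|^k\qquad\text{for all }u,v,\tag{7}$$

where $k\ge3$ and $\Lambda>0$ are fixed. An algorithm observes

$$y_t=\langle w_t,\Phi(u)\rangle+g_t,\qquad t=1,\dots,n.\tag{8}$$

The $g_t$ are independent standard Gaussians. Each $w_t$ is a function of an independent random seed and of $y_1,\dots,y_{t-1}$. For every history we require

$$A_t:=\sum_{i\le t}w_iw_i^\top\preceq I,\qquad\|w_t\|^2\le\beta.\tag{9}$$

Put $R_t(u,v)=\langle A_t\Phi(u),\Phi(v)\rangle$ and $Q_t(u)=R_t(u,u)$. Let $\mathbb P_0$ be the law of the seed and observations when the $y_t$ are independent standard Gaussians. Given $u$, the likelihood ratio with respect to $\mathbb P_0$ is

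$$\ell_t(u)=\exp\Big(\sum_{i\le t}y_i\langle w_i,\Phi(u)\rangle-\tfrac12Q_t(u)\Big).$$

Define $\kappa>0$ by $\Lambda\sqrt{12\kappa}=1/8$. We say that $u$ is *hidden at time $t$* if $Q_t(u)\le\kappa d$. Set

$$Z_t=\int\ell_t(u)\mathbf 1\{Q_t(u)\le\kappa d\}\,\mu(du),\qquad\pi_t(du)=\frac{\ell_t(u)\mathbf 1\{Q_t(u)\le\kappa d\}}{Z_t}\,\mu(du).$$

On triples (history, $u$, $v$) with $Z_t>0$, define the measure

$$\nu_t=Z_t\,\mathbb P_0\otimes\pi_t\otimes\pi_t.$$

Its mass is $\mathbb E_0Z_t\le1$. Its marginal on (history, $u$) is the true joint law, restricted to the event that $u$ is hidden at time $t$.

The next lemma says that two hidden candidates drawn from the posterior are as close to orthogonal as two random vectors, up to a constant. It does not restrict the number of observations.

**Lemma 4.** *Let $r=\langle u,v\rangle$. For every even $p\ge2$ and every $t$,*

$$\|r^2\|_{L^p(\nu_t)}\le C(p,\Lambda)/d.$$

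**Proof.** We omit the index $t$, and all $L^p$ norms refer to $\nu$. Write

$$\frac{d\,r^2}4=R(u,v)+X_1+X_2,\qquad X_1=\frac{d\,r^2}4-R(u,v)+\log Z,\quad X_2=-\log Z.\tag{10}$$

For fixed $u,v$, the product $\ell(u)\ell(v)e^{-R(u,v)}$ is the likelihood ratio of (8) with signal $\Phi(u)+\Phi(v)$. It therefore has $\mathbb P_0$-mean one. Under $\mu\otimes\mu$, the variable $\sqrt d\,r$ is a normalized sum of independent signs. Dropping the indicators gives

$$\int e^{X_1}d\nu\le\iint e^{d\,r^2/4}\,d\mu\,d\mu\le\sqrt2,\qquad\int e^{X_2}d\nu=\mathbb P_0(Z>0)\le1.\tag{11}$$

In particular, the positive parts of $X_1$ and $X_2$ have $L^p$ norms bounded in terms of $p$ alone.

On the support of $\nu$ we have $|R(u,v)|\le\sqrt{Q(u)Q(v)}\le\kappa d$. By (10) and (11),

$$\nu(r^2>12\kappa)\le\nu(X_1+X_2>2\kappa d)\le3e^{-\kappa d}.\tag{12}$$

Now fix the history, so that $A$ and $\pi$ are fixed. Because $0\preceq A\preceq I$,

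$$\iint R^p\,d\pi\,d\pi=\Big\|(A^{1/2})^{\otimes p}\!\int\Phi^{\otimes p}d\pi\Big\|^2\le\Big\|\int\Phi^{\otimes p}d\pi\Big\|^2=\iint\langle\Phi(u),\Phi(v)\rangle^p\,d\pi\,d\pi.$$

Integrate over histories and use (7). Since $p$ is even and $k\ge3$, (12) gives

$$\|R\|_p\le\Lambda d\,\big\||r|^3\big\|_p\le\Lambda d\sqrt{12\kappa}\,\|r^2\|_p+\Lambda d\,(3e^{-\kappa d})^{1/p}\le\frac d8\|r^2\|_p+C.$$

Substituting in (10) yields $\frac d4\|r^2\|_p\le\frac d8\|r^2\|_p+C'$, which proves the lemma. ∎

**Lemma 5.** *Assume (7)–(9), and fix $a>0$. There are $\delta>0$ and $d_0$, depending only on $k,\Lambda,a$, with the following property. If $d\ge d_0$ and $n\beta\le\delta d^k$, then every estimator $\hat x$ with $\|\hat x\|\le1$ satisfies*

$$\mathbb P\big(|\langle\hat x,u\rangle|\ge a\big)\le1/4.$$

**Proof.** We first show that $u$ is likely to stay hidden. For an integer interval $J=(i,t]\subset(0,n]$, put

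$$\Delta_J=\frac{Q_t(u)-Q_i(u)}d\,\mathbf 1\{u\text{ is hidden at time }t-1\}.$$

The operator $B=A_t-A_i$ is determined by the history at time $t-1$. By (9), its Frobenius norm satisfies $\|B\|_F^2\le\operatorname{tr}B\le|J|\beta$. Two applications of Cauchy–Schwarz give

$$\begin{aligned}
d^4\,\mathbb E\Delta_J^4&=\mathbb E_0\Big[Z_{t-1}\Big\langle B^{\otimes4},\int\Phi^{\otimes8}d\pi_{t-1}\Big\rangle\Big]\\
&\le(|J|\beta)^2\Big(\int\langle\Phi(u),\Phi(v)\rangle^8\,d\nu_{t-1}\Big)^{1/2}.
\end{aligned}$$

By (7) and Lemma 4 with $p=4k$, the last integral is at most $Cd^{8-4k}$. Therefore

$$\mathbb E\Delta_J^4\le C\big(|J|\beta/d^k\big)^2.\tag{13}$$

Let $T$ be the first time at which $u$ is not hidden, or $T=n$ if there is no such time. The binary expansion of $T$ partitions $(0,T]$ into dyadic intervals of distinct lengths. The indicator in $\Delta_J$ equals one on each of them. There are at most $n2^{-j}$ dyadic intervals of length $2^j$ in $(0,n]$. Bounding their maximum through the sum of fourth powers, we obtain

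$$\frac{\mathbb EQ_T(u)}d\le\sum_{2^j\le n}\mathbb E\max_{|J|=2^j}\Delta_J\le C\sum_{2^j\le n}\Big[n2^{-j}\Big(\frac{2^j\beta}{d^k}\Big)^2\Big]^{1/4}\le C'\sqrt{\frac{n\beta}{d^k}}.$$

By Markov's inequality, $u$ fails to be hidden at time $n$ with probability at most $C'\sqrt\delta/\kappa$.

On the event that $u$ stays hidden, Cauchy–Schwarz and Lemma 4 give

$$\mathbb E\big[\langle\hat x,u\rangle^2;\,Q_n(u)\le\kappa d\big]\le\mathbb E_0\Big[Z_n\Big\|\int uu^\top d\pi_n\Big\|_F\Big]\le\Big(\int r^2d\nu_n\Big)^{1/2}\le\frac C{\sqrt d}.$$

The probability in the statement is thus at most $C'\sqrt\delta/\kappa+C/(a^2\sqrt d)$. Choose $\delta$ small and $d_0$ large. ∎

To apply Lemma 5, we need a polynomial that is nearly extremal in (4).

**Lemma 6.** *If $0<\varepsilon<e_{k-1}$, there are $\theta>0$ and a polynomial $q(t)=\sum_{j=k}^Da_jt^j$ with $q(1)>\varepsilon$ and $|q^{(j)}|\le(1-\theta)M_j$ on $[-1,1]$ for all $j$.*

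**Proof.** Choose $\varphi\in\mathcal F_1$ with $\varphi^{(j)}(0)=0$ for $j<k$ and $\varphi(1)>\varepsilon$. Choose $\theta>0$ with $(1-2\theta)\varphi(1)>\varepsilon$.

Let $\varphi_D$ be the Bernstein polynomial of $\varphi$ of degree $D$ on $[-1,1]$. For $j\le D$, its $j$-th derivative is a weighted average of $j$-th difference quotients of $\varphi$, multiplied by $D(D-1)\cdots(D-j+1)/D^j\le1$. Hence $\varphi_D\in\mathcal F_1$. Moreover, $\varphi_D^{(j)}\to\varphi^{(j)}$ uniformly for each fixed $j$ (Lorentz, 1953).

The Taylor polynomial $\psi_D$ of $\varphi_D$ at $0$, of degree $k-1$, therefore tends to zero. For large $D$, the polynomial $q=(1-2\theta)(\varphi_D-\psi_D)$ has the required properties. ∎

**Theorem 1** (The exponent of the dimension). *Fix a positive sequence $M$ and $\varepsilon>0$. Let $K\subset\mathbb R^d$ be standard, and let $s\ge0$.*

*i) If $k\ge1$ and $\varepsilon>2e_k$, then*

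$$N_0(\varepsilon,K)\le(k+1)d^k,\qquad N_s(\varepsilon,K)\le C(1+s^2)d^{k+1}.$$

*Both bounds are attained in one round of evaluations, the first deterministically.*

*ii) If $k\ge3$ and $\varepsilon<e_{k-1}$, then for $d\ge d_0$,*

$$N_0(\varepsilon,K)\ge N_{\rm lin}(\varepsilon,K)\ge c\,d^k,\qquad N_s(\varepsilon,K)\ge c\,s^2d^{k+1}.$$

*The positive constants $c,C,d_0$ depend only on $M,k,\varepsilon$.*

**Proof.** Part i) is Lemmas 2 and 3. For part ii), use the coordinates of (3) and take $q,\theta,D$ from Lemma 6. Put $\gamma=q(1)-\varepsilon>0$.

*The objective.* Draw $u\sim\mu$ and independent tensors $G_j\in(\mathbb R^d)^{\otimes j}$ with independent standard Gaussian entries. Define

$$F(x)=-q(\langle u,x\rangle)+\frac\eta{\sqrt d}\sum_{j=k}^D\langle G_j,x^{\otimes j}\rangle.\tag{14}$$

With probability tending to one, each $G_j$, as a multilinear form on unit vectors, is bounded by $C_D\sqrt d$ (Tomioka & Suzuki, 2014). Call this event $E$. On $E$, the second term of (14) and its derivatives up to order $D$ have norm at most $C_D'\eta$ on the unit ball. Its higher derivatives vanish. Fix $\eta>0$ so that

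$$C_D'\eta\le\min\{\gamma/4,\theta M_0,\dots,\theta M_D\}.$$

Since $|\langle u,h\rangle|\le1$ for $h\in K$, we have $F\in\mathcal F(K,M)$ on $E$.

By (3), $u\in K$, and on $E$ we have $F(u)\le-q(1)+\gamma/4$. Any $\varepsilon$-minimizer $\hat x$ therefore satisfies $q(\langle u,\hat x\rangle)\ge\gamma/2$. As $q(0)=0$ and $|q'|\le M_1$, this forces

$$|\langle u,\hat x\rangle|\ge a:=\frac\gamma{2M_1}.\tag{15}$$

*The observations.* In the space $\bigoplus_{j=k}^D(\mathbb R^d)^{\otimes j}$, put

$$\Phi(u)=-\frac{\sqrt d}\eta\,(a_ju^{\otimes j})_j,\qquad Y=\Phi(u)+(G_j)_j.$$

Then (7) holds with $\Lambda=\eta^{-2}\sum_ja_j^2$, and $F(x)=\eta d^{-1/2}\langle Y,(x^{\otimes j})_j\rangle$ is linear in $Y$.

Query $t$ thus returns $\langle h_t,Y\rangle$ plus $\mathcal N(0,s^2)$ noise, for a vector $h_t$ determined by the past. For exact linear measurements, $s=0$ and $h_t$ is arbitrary. For noisy evaluations, $\|h_t\|^2\le D\eta^2/d$.

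Given $u$, the seed and the first $t$ answers, $Y$ is Gaussian with covariance $\Sigma_t$ and mean $\Sigma_t\Phi(u)+m_t$. Here $\Sigma_t$ and $m_t$ depend only on the seed and the answers. This follows by induction from Gaussian conditioning, starting with $\Sigma_0=I$ and $m_0=0$:

$$\begin{gathered}
\lambda_t^2=\langle h_t,\Sigma_{t-1}h_t\rangle+s^2,\qquad w_t=\frac{\Sigma_{t-1}h_t}{\lambda_t},\qquad y_t=\frac{\text{answer}_t-\langle h_t,m_{t-1}\rangle}{\lambda_t},\\
\Sigma_t=\Sigma_{t-1}-w_tw_t^\top,\qquad m_t=m_{t-1}+y_tw_t.
\end{gathered}$$

If $\lambda_t=0$, the answer is already known. In that case we set $w_t=0$ and let $y_t$ be a fresh standard Gaussian.

The $y_t$ follow (8), and together with the seed they determine the answers. Also $A_t=I-\Sigma_t\preceq I$. Thus (9) holds with $\beta=1$ for exact measurements, and with $\beta=D\eta^2/(s^2d)$ for noisy evaluations when $s>0$.

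*Conclusion.* A successful algorithm achieves (15) with probability at least $\mathbb P(E)/2$, which exceeds $1/4$ for large $d$. Lemma 5 gives $n\beta>\delta d^k$. Substituting the two values of $\beta$ proves ii). ∎

The objectives (14) are polynomials on all of $\mathbb R^d$. The $\Omega(d^k)$ bound therefore also covers exact Gaussian integrals that extend beyond $K$, whether directional or $d$-dimensional. Under the hypotheses of ii), a method that uses $O(d)$ values or scalar integrals per iteration needs $\Omega(d^{k-1})$ iterations. This includes DGS-ES with a fixed quadrature order, for any choice of radii and frames.

We now turn to arbitrary symmetric convex domains.

**Theorem 2** (When polynomially many evaluations suffice). *Let $M$ be a positive sequence and let $K_d\subset\mathbb R^d$, $d\ge1$, be symmetric convex bodies. The following are equivalent.*

*i) For every $\varepsilon>0$, $N_0(\varepsilon,K_d)$ is bounded by a polynomial in $d$.*

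*ii) Either $M$ is quasianalytic, or for every $\delta\in(0,1)$ the number $v(K_d,\delta)$ is bounded by a polynomial in $d$.*

*The polynomials may depend on $\varepsilon$ and $\delta$. When these conditions hold, one deterministic round of polynomially many evaluations suffices.*

*If the $K_d$ are standard and $M$ is not quasianalytic, there is $\varepsilon_0(M)>0$ such that $N_0(\varepsilon,K_d)\ge\frac12e^{d/8}-1$ for all $\varepsilon<\varepsilon_0$.*

**Proof.** Write $K=K_d$. If $M$ is quasianalytic, i) follows from Lemmas 1 and 2.

Suppose instead that the vertex condition holds. Take $S\subset K$ of size $v(K,\delta)$ with $(1-\delta)K\subset\operatorname{conv}S$. Evaluate $F$ at all averages of $m$ points of $S$, with repetitions allowed, and return the best.

Let $x^*$ be a minimizer and put $z=(1-\delta)x^*$, so that $F(z)\le F(x^*)+\delta M_1$. Take independent $X_1,\dots,X_m\in S$ with mean $z$, and set

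$$x_i=\frac{X_1+\dots+X_i+(m-i)z}m\in K.$$

The increment $x_i-x_{i-1}$ has conditional mean zero and lies in $(2/m)K$. Taylor's formula gives $\mathbb EF(x_i)\le\mathbb EF(x_{i-1})+2M_2/m^2$. Some evaluated point therefore has error at most $\delta M_1+2M_2/m$. This is at most $\varepsilon$ for suitable $\delta,m$ independent of $d$, and the cost is at most $v(K,\delta)^m$.

For the converse, assume $M$ is not quasianalytic and fix $\delta$. Translating the function in (DC2), we get $\varphi\ge0$ with $|\varphi^{(j)}|\le M_j$, $\varphi(1)>0$, and $\varphi=0$ on $(-\infty,1-\delta]$. For each $u\in\mathbb R^d$ with $\max_{x\in K}\langle u,x\rangle=1$, the function $F_u(x)=-\varphi(\langle u,x\rangle)$ lies in $\mathcal F(K,M)$. It vanishes outside the cap

$$C_u=\{x\in K:\langle u,x\rangle>1-\delta\}.$$

Let $\varepsilon<\varphi(1)$, and run a successful $n$-query algorithm on the zero function. If its queries and output all avoid $C_u$, then with the same seed it behaves identically on $F_u$ and fails. Let $\chi$ be the average of the laws of these $n+1$ points. Success on $F_u$ implies

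$$\chi(C_u)\ge\frac1{2(n+1)}\qquad\text{for every such }u.\tag{16}$$

We use the $\epsilon$-net theorem for halfspaces (Haussler & Welzl, 1987; Blumer et al., 1989). For any probability measure on $K$ and $0<w<1$, it gives a set of $O((d/w)\log(2/w))$ points of $K$ that meets every halfspace of measure at least $w$. A set meeting every cap $C_u$ has convex hull containing $(1-\delta)K$, by comparison of support functions. Thus

$$v(K,\delta)\le Cd(n+1)\log(n+2),$$

and i) implies the vertex condition.

Finally, let $K$ be standard and take $\delta=1/2$. For $u\sim\mu$ and any $x\in K$, Hoeffding's inequality gives $\mathbb P(x\in C_u)\le e^{-d/8}$. Averaging (16) over $u$ yields $n+1\ge\frac12e^{d/8}$. ∎

## 4. Examples

For standard domains, let $p_-(\varepsilon)$ and $p_+(\varepsilon)$ be the lower and upper limits of $\log N_0(\varepsilon,K_d)/\log d$ as $d\to\infty$. By Theorem 1, estimating these exponents reduces to estimating $e_k$.

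### 4.1. Analytic functions

Let $M_j=j!\,\rho^{-j}$, where $\rho>0$ may be much smaller than one. Let $U_\rho$ be the open $\rho$-neighborhood of $[-1,1]$ in $\mathbb C$. Let $\psi_\rho$ map $U_\rho$ conformally onto the unit disc, with $\psi_\rho(0)=0$ and $\psi_\rho'(0)>0$. By symmetry, $\psi_\rho$ is real on $[-1,1]$. Put $\zeta_\rho=\psi_\rho(1)$.

Cauchy's estimates give $\psi_\rho^{k+1}\in\mathcal F_1$. Conversely, for $\rho'<\rho$, each $\varphi\in\mathcal F_1$ extends holomorphically to $U_{\rho'}$ with modulus at most $(1-\rho'/\rho)^{-1}$. The Schwarz lemma then yields

$$\zeta_\rho^{\,k+1}\le e_k\le(1-\rho'/\rho)^{-1}\zeta_{\rho'}^{\,k+1}.$$

By the Carathéodory kernel theorem, $\zeta_{\rho'}\to\zeta_\rho$ as $\rho'\uparrow\rho$. Hence $e_k^{1/k}\to\zeta_\rho$, and

$$p_\pm(\varepsilon)=(1+o(1))\,\frac{\log(1/\varepsilon)}{\log(1/\zeta_\rho)}\qquad\text{as }\varepsilon\to0.$$

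The Schwarz lemma applied to $\tanh(\pi z/4\rho)$ gives $\zeta_\rho\ge\tanh(\pi/4\rho)$. The Schwarz–Pick lemma on discs of radius $\rho$ gives $|\psi_\rho'|\le(1-\psi_\rho^2)/\rho$ on $[0,1]$, so $\zeta_\rho\le\tanh(1/\rho)$. Every positive radius of analyticity thus gives polynomial complexity. However, the coefficient of $\log(1/\varepsilon)$ in the exponent grows like $e^{\Theta(1/\rho)}$ as $\rho\to0$.

### 4.2. Bounded frequencies and the Rastrigin function

Let $M_j=A\omega^j$. For $m\ge1$, set $\lambda=\min\{\omega/m,\pi/2\}$. The function $A\sin^m(\lambda t)$ is a sum of exponentials with frequencies at most $\omega$ and total absolute coefficient at most $A$. It therefore lies in $\mathcal F_1$. Together with Taylor's formula, this gives

$$A\min\Big\{1,\frac{2\omega}{\pi m}\Big\}^m\le e_{m-1}\le\frac{A\omega^m}{m!}.\tag{17}$$

Hence $\log(1/e_k)\sim k\log k$, and

$$p_\pm(\varepsilon)=(1+o(1))\,\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\qquad\text{as }\varepsilon\to0.$$

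The intervals $[e_k,2e_k]$ have density zero on the logarithmic scale. For every small $\varepsilon$ outside them, Theorem 1 gives the exact order $\Theta(d^k)$.

The normalized Rastrigin function $d^{-1}\sum_i(x_i^2+10-10\cos2\pi x_i)$ on $[-5.12,5.12]^d$ belongs to this class with $A=47$ and $\omega=10.24\pi$. Every objective with those derivative bounds, separable or not, can be minimized to fixed accuracy with polynomially many evaluations.

On the other hand, (17) gives $e_{19}\ge47$. The class therefore requires $\Omega(d^{20})$ evaluations for every fixed $\varepsilon<47$. The nearly linear scaling reported by Zhang et al. (2020) must rely on more than these derivative bounds, for instance on separability.

### 4.3. Classes near the threshold

The sequence $M_j=j!\,(\log(e+j))^{aj}$, with $a\ge0$, is quasianalytic exactly when $a\le1$. On a box or ball, the complexity is polynomial at every fixed accuracy for $a\le1$. It is exponential at small accuracy for every $a>1$. On the $\ell_1$ ball, which has $2d$ vertices, it is polynomial for every $a$.

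## 5. Discussion on the limitations

(a) *Only evaluations are counted.* The last step of Algorithm 1 minimizes a polynomial over $K$, which is computationally hard in general. Lemma 3 searches an exponentially large net. We make no claim of polynomial running time.

(b) *A factor of two remains in the accuracy.* For $\varepsilon$ in an interval $[e_k,2e_k]$, Theorem 1 may only bracket the exponent.

(c) *The lower bound starts at $k=3$.* Lemma 4 uses that $|r|^k$ is much smaller than $r^2$ for small $r$. The analogue of Lemma 5 fails for $k=2$, where the power method finds a strong spike with $O(d\log d)$ scalar measurements.

(d) *The accuracy is fixed as $d$ grows.* We have not tracked how the constants and $d_0$ depend on $\varepsilon$, so Theorem 1 ii) does not cover accuracies that shrink with the dimension.
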